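\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\title{Existence of state-delay Nash strategies for prescribed costs:\\ a sharp bound on the cross weights}
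\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies infinite-horizon Linear-Quadratic (LQ) games with $N\ge2$ players, a state delay of any length, and cross terms between present and past states. Earlier work on this game either assumes that the coupled Riccati equations are solvable or fits the state weights to a chosen solution. Here a stabilizing solution, and hence a feedback Nash equilibrium, is proved to exist for prescribed weights under four conditions. The plant is spectrally controllable by the players together. Each performance index satisfies a strict frequency inequality. The cross control weights are nonnegative and, after rescaling the indices, smaller than $2+1/(N-1)$ times the own weights. Finally, a spanning condition holds, which is automatic if the cross weights are positive definite or all players have the same input range. The constant $2+1/(N-1)$ is optimal for every $N$. The result applies to a scalar model of a thermal plant with two heaters.
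\end{abstract}

\noindent\textbf{Keywords:} Delay systems $\cdot$ Nash equilibrium $\cdot$ Coupled Riccati equations $\cdot$ Optimal control $\cdot$ Leray--Schauder degree

\section{Introduction}

Feedback Nash equilibria of LQ games are described by coupled Riccati equations \cite{basar,engwerda}. With a state delay, these become partial differential equations for the kernels of the Bellman functionals. For one player their solvability is classical \cite{ross,delfour}, and indefinite costs are covered by the frequency theorem \cite{yakubovich,anikushin1}.

Much less is known for several players on an infinite horizon, even without delay. Papavassilopoulos, Medanic and Cruz \cite{papa} obtain existence from Brouwer's theorem when the plant is sufficiently stable relative to the weights, or under conditions on auxiliary problems. Scalar games have been analyzed in detail \cite{engwerda,cavalagli}, and long-time limits have been studied under monotonicity assumptions \cite{redaelli}. The results of \cite{carmona,abijaber} on games with delay concern structured stochastic models on a finite horizon.

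The closest work is that of Rodr\'iguez-Castro, Jim\'enez-Lizarraga, Ortega-Mart\'inez and Santos-S\'anchez \cite{source}, on deterministic two-player games with a state delay. Their Theorem 4 gives the Nash strategies \emph{if} the coupled equations have a solution. Their Theorem 5, following \cite{kim}, gives an explicit solution when the state weights are defined in terms of that same solution. Closed-loop stability has to be tested afterwards, and it can fail (see Section \ref{sec:appl}). This leaves open whether an equilibrium exists for weights given in advance.

The contributions of this work are the following.
\begin{enumerate}
\item A stabilizing solution is proved to exist for prescribed weights, in any dimension and for any delay (Theorem \ref{thm:main}). The hypotheses are a frequency inequality, a bound on the nonnegative cross control weights, a spanning condition on the inputs, and controllability of finitely many modes. The plant may be unstable and the integrands may be indefinite.
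\item The bound on the cross weights, $2+1/(N-1)$, is optimal for each $N$. For unstable, spectrally controllable plants with identical actuators, positive definite state weights and equal cross weights, it is necessary and sufficient for a linear feedback equilibrium (Theorem \ref{thm:sharp}).
\item Every stabilizing linear feedback equilibrium is shown to come from the Riccati equations (Proposition \ref{prop:equiv}), so the sufficient condition of \cite{source} becomes a characterization.
\end{enumerate}
We have not found the first result in the literature even for matrix systems without delay. Uniqueness and closed formulas for the strategies are not claimed.

\medskip
\noindent\textbf{Notation.} Players are indexed by $i,j,k$, and $\ii=\sqrt{-1}$. Transposes are marked by $T$ and adjoints by $*$. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. The operator $z\mapsto\ip{y'}{z}y$ is written $y\otimes y'$. For a function of $(\xi,\theta)$, $\partial$ is the derivative in the direction $(1,1)$. Integrals in $\xi$ or $\theta$ without limits are over $[-h,0]$.

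\section{Preliminaries}

This section collects the standard tools used below.

\subsection{State space and stability of time-delay systems}

Consider $\dot x(t)=A_0x(t)+A_1x(t-h)+Bu(t)$ with $x\in\R^n$, $u\in\R^m$ and $h>0$, and put $\Delta(s)=sI-A_0-A_1e^{-sh}$. The state $z(t)=(x(t),x(t+\cdot))$ belongs to $H=\R^n\times L^2([-h,0];\R^n)$, which contains all piecewise continuous initial data. Let $E$ be the projection of $H$ onto $\R^n$ and let $\cB=E^*B$. Then $\dot z=\cA z+\cB u$, where $\cA$ generates a strongly continuous semigroup $T(t)$ and \cite{curtain}
\begin{align*}
\cA(\varphi(0),\varphi)&=(A_0\varphi(0)+A_1\varphi(-h),\varphi'), & D(\cA)&=\{(\varphi(0),\varphi):\varphi\in H^1\},\\
\cA^*(p,\psi)&=(A_0^Tp+\psi(0),-\psi'), & D(\cA^*)&=\{(p,\psi):\psi\in H^1,\ \psi(-h)=A_1^Tp\}.
\end{align*}
With its graph norm, $D(\cA^*)$ is compactly embedded in $H$. For $y=(p,\psi)\in D(\cA^*)$,
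\begin{equation}\label{eq:diss}
2\ip{\cA^*y}{y}=2p^TA_0p+2p^T\psi(0)-|\psi(0)|^2+|A_1^Tp|^2\le a|Ey|^2,\qquad a=1+2\|A_0\|+\|A_1\|^2 .
\end{equation}

A \emph{gain} is a bounded operator $K:H\to\R^m$. The feedback $u=-Kz$ gives the semigroup $T_K(t)$ with generator $\cA_K=\cA-\cB K$. Let $\cS$ be the set of gains for which $T_K$ is exponentially stable, and put
\[
\ell(K)=\sup_{\|z\|=1}\int_0^\infty\|T_K(t)z\|^2dt,\qquad \cS_b=\{K:\|K\|\le b,\ \ell(K)\le b\}.
\]
The following is a uniform version of Datko's lemma \cite{datko}.

\begin{lemma}\label{lem:datko}
Each $\cS_b$ is closed, and on it $\|T_K(t)\|\le Ce^{-\lambda t}$ with $C,\lambda>0$ independent of $K$. The set $\cS$ is open. The operator $\int_0^\infty T_K^*MT_K\,dt$ depends continuously, in norm, on $K\in\cS$ and on the bounded operator $M$. In particular, $\ell$ is continuous on $\cS$.
\end{lemma}

\begin{proof}
Closedness follows from Fatou's lemma. On $\cS_b$ one has $\|T_K(t)\|\le C_1$ for $t\le1$. For $t\ge1$ this gives $\|T_K(t)z\|^2\le C_1^2\int_{t-1}^t\|T_K(s)z\|^2ds\le C_1^2b\|z\|^2$. Hence $\|T_K(t)\|\le C_2$ for all $t$, and in the same way $t\|T_K(t)\|^2\le C_2^2b$. The semigroup property gives the exponential bound. The other statements follow from the perturbation estimate
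$\|T_{K'}(t)-T_K(t)\|\le Ce^{-\lambda t}\big(e^{C\|B\|\|K'-K\|t}-1\big)$.
\end{proof}

The maps $\cT_tP=T(t)^*PT(t)$ form a strongly continuous semigroup on the self-adjoint trace class operators, as one sees by first taking $P=y\otimes y$. Its generator is denoted by $\cL$. For $y\in D(\cA^*)$ one has $\cL(y\otimes y)=\cA^*y\otimes y+y\otimes\cA^*y$.

\subsection{Stabilization and optimal control with one player}

The system is \emph{spectrally controllable} if
\begin{equation}\label{eq:rank}
\rank\,[\Delta(s),\ B]=n
\end{equation}
for all complex $s$. In a half-plane $\re s\ge-\sigma$, this has to be tested only at the finitely many zeros of $\det\Delta$.

\begin{theorem}[\cite{pandolfi,delfour}; see also {\cite[Sections 5.2 and 6.2]{curtain}}]\label{thm:classical}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $\sigma\ge0$. If \eqref{eq:rank} holds for $\re s\ge-\sigma$, then some $K\in\cS$ satisfies $\|T_K(t)\|\le Ce^{-\sigma t}$.
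\item Let $\cS\neq\emptyset$ and $P(K)=\int_0^\infty T_K^*(E^*E+K^*K)T_K\,dt$. The optimal control for $\int_0^\infty(|x|^2+|u|^2)dt$ is given by a gain $K^0\in\cS$ with $K^0=\cB^*P(K^0)$.
\end{enumerate}
\end{theorem}

\subsection{Continuation of fixed points}

\begin{theorem}[Leray--Schauder; see {\cite[Section 8]{deimling}}]\label{thm:LS}
Let $\Omega$ be a bounded open subset of a Banach space. Let $\Psi$ be a continuous map from $[0,1]\times\overline\Omega$ into that space, with relatively compact image, such that no $\Psi(\tau,\cdot)$ has a fixed point on the boundary of $\Omega$. Suppose that $\Psi(0,\cdot)$ has exactly one fixed point $K^0$, and that $\|\Psi(0,K)-K^0\|<\|K-K^0\|$ for all $K\ne K^0$ near $K^0$. Then $\Psi(1,\cdot)$ has a fixed point in $\Omega$.
\end{theorem}

Indeed, excision and the linear homotopy to the constant map $K^0$ show that the degree is one at $\tau=0$, and the degree does not depend on $\tau$.

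\section{Problem statement}

The plant is
\begin{equation}\label{eq:sys}
\dot x(t)=A_0x(t)+A_1x(t-h)+\sum_{j=1}^NB_ju_j(t),\qquad u_j(t)\in\R^{m_j},\quad N\ge2 .
\end{equation}
Write $B=[B_1,\dots,B_N]$ and $\cB_j=E^*B_j$, and stack the controls into $u\in\R^m$. Player $i$ minimizes $J_i=\liminf_{t\to\infty}\int_0^tg_i\,ds$, where
\begin{equation}\label{eq:cost}
\begin{split}
g_i={}&x^T(t)\Phi_{i,0}x(t)+2x^T(t)\int\Phi_{i,1}(\theta)x(t+\theta)d\theta\\
&+\iint x^T(t+\xi)\Phi_{i,2}(\xi,\theta)x(t+\theta)d\xi d\theta+u^T(t)R_iu(t).
\end{split}
\end{equation}
Here $\Phi_{i,0}$ is symmetric, $\Phi_{i,1}$ and $\Phi_{i,2}$ are continuous, and $\Phi_{i,2}^T(\xi,\theta)=\Phi_{i,2}(\theta,\xi)$. The control weight is $R_i=\operatorname{diag}(R_{i,1},\dots,R_{i,N})$, with \emph{own weight} $R_{i,i}>0$ and \emph{cross weights} $R_{i,j}\ge0$.

The admissible strategies have the form
\begin{equation}\label{eq:strat}
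u_i=-K_iz(t)=\Gamma_{i,0}x(t)+\int\Gamma_{i,1}(\theta)x(t+\theta)d\theta,\qquad\Gamma_{i,1}\in L^2,
\end{equation}
where the stacked gain $K$ belongs to $\cS$.

\begin{definition}
A gain $K\in\cS$ is a \emph{linear feedback Nash equilibrium} if, for every initial state, no player $i$ can lower $J_i$ while the others keep their feedback laws. The deviating player may use any locally square integrable control for which $x(t)\to0$.
\end{definition}

In particular, deviations by nonlinear stabilizing feedback are allowed. As in \cite{source}, the Bellman functionals are sought in the form
\begin{equation}\label{eq:V}
V_i(\varphi)=\varphi^T(0)\Pi_{i,0}\varphi(0)+2\varphi^T(0)\int\Pi_{i,1}(\theta)\varphi(\theta)d\theta+\iint\varphi^T(\xi)\Pi_{i,2}(\xi,\theta)\varphi(\theta)d\xi d\theta ,
\end{equation}
and the strategies are given by
\begin{equation}\label{eq:Gamma}
\Gamma_{i,0}=-R_{i,i}^{-1}B_i^T\Pi_{i,0},\qquad\Gamma_{i,1}(\theta)=-R_{i,i}^{-1}B_i^T\Pi_{i,1}(\theta).
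\end{equation}
Stack these matrices into $\Gamma_0$ and $\Gamma_1$, and put $\tilde A_0=A_0+B\Gamma_0$ and $G=B\Gamma_1$. The coupled Riccati equations are
\begin{align}
0&=\Pi_{i,0}\tilde A_0+\tilde A_0^T\Pi_{i,0}+\Pi_{i,1}(0)+\Pi_{i,1}^T(0)+\Phi_{i,0}+\Gamma_0^TR_i\Gamma_0,\label{eq:R1}\\
\Pi_{i,1}'(\theta)&=\tilde A_0^T\Pi_{i,1}(\theta)+\Pi_{i,0}G(\theta)+\Pi_{i,2}(0,\theta)+\Phi_{i,1}(\theta)+\Gamma_0^TR_i\Gamma_1(\theta),\label{eq:R2}\\
\partial\Pi_{i,2}(\xi,\theta)&=G^T(\xi)\Pi_{i,1}(\theta)+\Pi_{i,1}^T(\xi)G(\theta)+\Phi_{i,2}(\xi,\theta)+\Gamma_1^T(\xi)R_i\Gamma_1(\theta),\label{eq:R3}\\
\Pi_{i,1}(-h)&=\Pi_{i,0}A_1,\qquad\Pi_{i,2}(-h,\theta)=A_1^T\Pi_{i,1}(\theta).\label{eq:R4}
\end{align}
For $N=2$ these are the equations of \cite[Theorem 4]{source}, with \eqref{eq:R1} and \eqref{eq:R3} symmetrized, since a quadratic form determines only the symmetric part. In a \emph{solution}, $\Pi_{i,0}$ is symmetric, $\Pi_{i,1}$ is $C^1$, $\Pi_{i,2}$ and $\partial\Pi_{i,2}$ are continuous, and $\Pi_{i,2}^T(\xi,\theta)=\Pi_{i,2}(\theta,\xi)$. The solution is \emph{stabilizing} if \eqref{eq:Gamma} defines a gain in $\cS$.

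\begin{problem}
Find conditions on the data of \eqref{eq:sys} and \eqref{eq:cost} alone under which \eqref{eq:R1}--\eqref{eq:R4} have a stabilizing solution.
\end{problem}

Define
\[
\rho_N=2+\frac1{N-1},
\]
\[
\hat\Phi_i(\omega)=\Phi_{i,0}+\int\big(\Phi_{i,1}(\theta)e^{\ii\omega\theta}+\Phi_{i,1}^T(\theta)e^{-\ii\omega\theta}\big)d\theta+\iint\Phi_{i,2}(\xi,\theta)e^{\ii\omega(\theta-\xi)}d\xi d\theta .
\]
The assumptions are as follows.
\begin{enumerate}[label=(A\arabic*)]
\item \emph{Frequency inequality.} There is $\varepsilon>0$ such that
\[
x^*\hat\Phi_i(\omega)x+u^*R_iu\ge\varepsilon\,(|x|^2+u^*R_iu)
\]
for all $i$, all real $\omega$ and all complex vectors $x,u$ with $\Delta(\ii\omega)x=Bu$.
\item \emph{Cross weights.} There are $\alpha_1,\dots,\alpha_N>0$ such that $\alpha_iR_{i,j}<\rho_N\,\alpha_jR_{j,j}$ for all $i\ne j$.
\item \emph{Spanning condition.} For each $k$, the subspaces $\im B_j$ of the players $j$ with $R_{j,k}>0$ (these include $j=k$) together span $\im B$.
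\end{enumerate}

\begin{remark}\label{rem:ass}
Since $\hat\Phi_i(\omega)\to\Phi_{i,0}$ as $|\omega|\to\infty$, (A1) holds whenever
\begin{equation}\label{eq:simple}
\Phi_{i,0}>0\quad\text{and}\quad\hat\Phi_i(\omega)>0\qquad\text{for all }i\text{ and all real }\omega .
\end{equation}
This covers every state cost $x^TQ_ix$ with $Q_i>0$, and it does not require $g_i\ge0$. Condition (A3) holds if all cross weights are positive definite. It also holds if all $B_j$ have the same range, and then the cross weights may vanish.
\end{remark}

\section{Main theoretical results}

The problem is solved in three steps.
\begin{enumerate}
\item Equilibria are identified with the fixed points of a policy improvement map, of the kind used by Kleinman \cite{kleinman} for one player.
\item All equilibria are bounded a priori. A trace inequality bounds the response to impulses in the inputs, and a backward integral equation then bounds the whole gain.
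\item The game is deformed into a problem with one common cost, and Theorem \ref{thm:LS} is applied.
\end{enumerate}

Two normalizations are made first. Multiplying $J_i$ by a positive number and changing coordinates in each $u_j$ preserve the equilibria, the assumptions, condition \eqref{eq:rank} and the form of the Riccati equations. We therefore take $R_{i,i}=I$. Under (A2) we can also arrange that
\begin{equation}\label{eq:norm}
R_{i,i}=I,\qquad0\le R_{i,j}\le\vartheta\rho_NI\qquad\text{for some }\vartheta\in[\tfrac12,1).
\end{equation}

Next, let $W_i(\xi,\theta)=\int_0^{h+\min(\xi,\theta)}\Phi_{i,2}(\xi-s,\theta-s)ds$. Then $\partial W_i=\Phi_{i,2}$, and $W_i$ vanishes when $\xi=-h$ or $\theta=-h$. By Leibniz's rule,
\[
\frac{d}{dt}\iint x^T(t+\xi)W_i\,x(t+\theta)d\xi d\theta=2x^T(t)\int W_i(0,\theta)x(t+\theta)d\theta-\iint x^T(t+\xi)\Phi_{i,2}\,x(t+\theta)d\xi d\theta .
\]
Hence replacing $(\Phi_{i,1},\Phi_{i,2})$ by $(\Phi_{i,1}+W_i(0,\cdot),0)$ changes $J_i$ only by a function of the initial state. It leaves $\hat\Phi_i$ unchanged, because $\partial e^{\ii\omega(\theta-\xi)}=0$. In the Riccati equations it replaces $\Pi_{i,2}$ by $\Pi_{i,2}-W_i$. We therefore take $\Phi_{i,2}=0$, so that
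\[
g_i=\ip{\cQ_iz}{z}+u^TR_iu,\qquad\cQ_i=\cQ_i^*,\quad\rank\cQ_i\le2n .
\]

Step 1 begins with the cost of an admissible strategy. For $K\in\cS$ put
\[
M_i=\cQ_i+K^*R_iK,\qquad P_i=P_i(K)=\int_0^\infty T_K(t)^*M_iT_K(t)dt ,
\]
so that $J_i=\ip{P_iz_0}{z_0}$ for the initial state $z_0$.

\begin{proposition}\label{prop:bellman}
The operator $P_i$ is of trace class, belongs to $D(\cL)$, and satisfies
\begin{equation}\label{eq:lyap}
\cL P_i=P_i\cB K+K^*\cB^*P_i-M_i .
\end{equation}
For each unit vector $e\in\R^n$, $P_iE^*e$ belongs to $D(\cA^*)$. On $\cS_b$ its graph norm is at most $C_b\|M_i\|$, where $C_b$ depends only on $b$ and the plant.
\end{proposition}

\begin{proof}
Since $\rank M_i\le2n+m$, the integral converges in trace norm. For $z\in D(\cA)$ one has the Lyapunov equation $2\ip{P_iz}{\cA_Kz}=-\ip{M_iz}{z}$. Thus $2\ip{P_iz}{\cA z}=\ip{Lz}{z}$, where $L$ is the right side of \eqref{eq:lyap} and has finite rank. Integration along $T(t)z$ gives $\cT_tP_i-P_i=\int_0^t\cT_sL\,ds$, which proves \eqref{eq:lyap}.

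Let $x(t)=ET_K(t)E^*e$. By Lemma \ref{lem:datko} and the closed-loop equation, $x$ is bounded in $H^1(0,\infty)$ uniformly on $\cS_b$. For a unit vector $y=(p,\psi)\in H$, the function $\ip{y}{T_K(t)E^*e}$ has the weak derivative
\[
p^T\dot x(t)+\mathbf 1_{\{t<h\}}\psi^T(-t)e+\int_{\max(-h,-t)}^0\psi^T(\theta)\dot x(t+\theta)d\theta ,
\]
which is uniformly bounded in $L^2(0,\infty)$. Taking for $y$ the eigenvectors of $M_i$ shows that $f(t)=M_iT_K(t)E^*e$ has norm at most a constant times $\|M_i\|$ in $H^1((0,\infty);H)$. For $z\in D(\cA)$, integration by parts gives
\[
\ip{P_iE^*e}{\cA_Kz}=\int_0^\infty\ip{f(t)}{\tfrac{d}{dt}T_K(t)z}dt=-\Big\langle f(0)+\int_0^\infty T_K(t)^*\dot f(t)dt,\ z\Big\rangle .
\]
This bounds $\cA_K^*P_iE^*e$, and $\cA^*=\cA_K^*+K^*\cB^*$.
\end{proof}

\begin{proposition}\label{prop:equiv}
For $K\in\cS$ the following statements are equivalent:
\begin{enumerate}[label=(\alph*)]
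\item $K$ is a linear feedback Nash equilibrium;
\item $K_i=\cB_i^*P_i(K)$ for every $i$;
\item $K$ is given by \eqref{eq:strat} and \eqref{eq:Gamma} for a solution of \eqref{eq:R1}--\eqref{eq:R4}.
\end{enumerate}
In that case the equilibrium costs are the functionals \eqref{eq:V}.
\end{proposition}

\begin{proof}
Let player $i$ use any control $u_i$, and put $v=u_i+K_iz$ and $F_i=\cB_i^*P_i-K_i$. Then $\dot z=\cA_Kz+\cB_iv$ and $g_i=\ip{M_iz}{z}+|v|^2-2v^TK_iz$. The Lyapunov equation gives, for classical solutions and then by density,
\begin{equation}\label{eq:square}
\int_0^tg_i\,ds=\ip{P_iz_0}{z_0}-\ip{P_iz(t)}{z(t)}+\int_0^t\big(|v|^2+2v^TF_iz\big)ds .
\end{equation}
If $F_i=0$, letting $t\to\infty$ shows that $v=0$ is optimal. If $F_i\ne0$, replace $K_i$ by $K_i+\eta F_i$ with $\eta>0$ small. The loop remains stable, and $J_i$ changes by $(\eta^2-2\eta)\int_0^\infty|F_iz|^2dt$. This is negative when $F_iz_0\ne0$. Hence (a) and (b) are equivalent. The equivalence of (b) and (c), and the last statement, are proved in the Appendix.
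\end{proof}

In Step 2, equation \eqref{eq:lyap} is multiplied by a positive operator $Z_i$ and the traces are added. The multipliers come from a logarithmic barrier of the type used in determinant maximization \cite{vbw}. The constant $\rho_N$ arises from the choice of the barrier parameter.

\begin{lemma}\label{lem:matrix}
Let $X_1,\dots,X_N\ge I$ be symmetric matrices. There are $Z_1,\dots,Z_N\ge0$, with sum $Z$, such that for all $j$
\begin{equation}\label{eq:mult}
\sum_iX_iZ_i=I,\qquad Z\le I,\qquad Z_j\le X_j^{-1},\qquad Z_j+\rho_N(Z-Z_j)\le2X_j^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma=1/(2N(N-1))$. On the set of symmetric $X$ with $X>X_i$ for all $i$, consider
\[
\log\det X+\gamma\sum_i\log\frac{\det X}{\det(X-X_i)} .
\]
Every term is nonnegative. On a sublevel set, $X$ is therefore bounded and each $\det(X-X_i)$ is bounded away from zero. Hence there is a minimizer $X$. Put $Z_i=\gamma(X-X_i)^{-1}$. The gradient vanishes at $X$, which means that $Z=(1+N\gamma)X^{-1}$. Consequently $\sum_iX_iZ_i=XZ-N\gamma I=I$.

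Since $X_i\ge I$, we have $(1+N\gamma)X^{-1}=Z\ge N\gamma(X-I)^{-1}$. Thus every eigenvalue of $X$ is at least $1+N\gamma$, and $Z\le I$.

The last two inequalities in \eqref{eq:mult} are invariant under $X_i\mapsto X^{-1/2}X_iX^{-1/2}$, $Z_i\mapsto X^{1/2}Z_iX^{1/2}$. To prove them we may thus assume $X=I$. Then $Z=(1+N\gamma)I$, and the matrices $X_iZ_i=Z_i-\gamma I$ are positive definite with sum $I$. Take an eigenvector of $X_j$, and let $y\in(0,1]$ be the eigenvalue of $X_jZ_j$ on it. On this vector, $Z_j$, $X_j^{-1}$ and $Z-Z_j$ act as the numbers $y+\gamma$, $(y+\gamma)/y$ and $1-y+(N-1)\gamma$. The third inequality follows from $y\le1$. The fourth, multiplied by $y$, follows from the identity
\[
(2-y)(y+\gamma)-\rho_N\,y\,\big(1-y+(N-1)\gamma\big)=\frac{(Ny-1)^2}{N(N-1)} .\qedhere
\]
\end{proof}

The generator $\cA$ has no trace, but \eqref{eq:diss} bounds its traces over finite-dimensional subspaces from above. Bounds of this kind are used in dimension estimates for delay equations; see \cite{anikushin2}.

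\begin{lemma}\label{lem:operator}
Let $S_1,\dots,S_N\in D(\cL)$ be nonnegative, and put $X_i=I+S_i$. There are bounded operators $Z_i\ge0$ on $H$ that satisfy \eqref{eq:mult} and
\begin{equation}\label{eq:trace}
\sum_i\tr(Z_i\,\cL S_i)\le na .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the cone of finite sums of operators $y\otimes y$ with $y\in D(\cA^*)$. Suppose first that all $S_i$ lie in $\mathcal C$. Apply Lemma \ref{lem:matrix} on the span of their ranges, and put $Z_i=I/N$ on its orthogonal complement. Then \eqref{eq:mult} holds on $H$, because $1+(N-1)\rho_N=2N$. Moreover,
\[
\sum_iS_iZ_i=I-Z=\sum_l\lambda_l\,y_l\otimes y_l ,
\]
a finite sum with $0<\lambda_l\le1$ and orthonormal $y_l\in D(\cA^*)$. Since $\cL S_i=\cA^*S_i+(\cA^*S_i)^*$, inequality \eqref{eq:diss} and Bessel's inequality give
\[
\sum_i\tr(Z_i\cL S_i)=2\sum_i\tr(\cA^*S_iZ_i)=2\sum_l\lambda_l\ip{\cA^*y_l}{y_l}\le a\sum_l|Ey_l|^2\le na .
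\]

Next, every nonnegative $S\in D(\cL)$ lies in the closure $\overline{\mathcal C}$ of $\mathcal C$ in the graph norm $\|S\|_1+\|\cL S\|_1$. This is the usual argument for cores of generators. Put $\mathcal M_\eta=\eta^{-1}\int_0^\eta\cT_t\,dt$. For $S'\in\mathcal C$, the path $\cT_tS'$ stays in $\mathcal C$ and is continuous in the graph norm, so $\mathcal M_\eta S'\in\overline{\mathcal C}$. Since $\cL\mathcal M_\eta=(\cT_\eta-I)/\eta$, the map $\mathcal M_\eta$ is bounded from the trace norm to the graph norm. As $S$ is a trace norm limit of elements of $\mathcal C$, it follows that $\mathcal M_\eta S\in\overline{\mathcal C}$. Finally, $\mathcal M_\eta S\to S$ in the graph norm as $\eta\to0$.

In the general case, approximate each $S_i$ in this way. The corresponding multipliers lie between $0$ and $I$, so a subsequence converges in the weak operator topology. The operators $X_i$ and $X_i^{-1}$ converge in norm, and $\cL S_i$ converges in trace norm. Hence \eqref{eq:mult} and \eqref{eq:trace} pass to the limit.
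\end{proof}

Because of the cross terms, the operators $P_i$ need not be nonnegative. The frequency inequality bounds them below by one fixed operator.

\begin{proposition}\label{prop:coer}
Assume (A1) and $\cS\ne\emptyset$. There are $\delta\in(0,1]$ and a nonnegative $P_*\in D(\cL)$ such that
\begin{equation}\label{eq:coer}
J_i\ge\delta\int_0^\infty\big(|x|^2+u^TR_iu\big)dt-\ip{P_*z_0}{z_0}
\end{equation}
for all $i$, all $z_0\in H$ and all solutions of \eqref{eq:sys} from $z_0$ with $x,u\in L^2(0,\infty)$.
\end{proposition}

\begin{proof}
Fix $K^\circ\in\cS$. Let $\mathcal N$ be the orthogonal projection onto the finite-dimensional span of the ranges of $E^*,\cQ_1,\dots,\cQ_N$. Put
\[
P^\circ=\int_0^\infty T_{K^\circ}^*\big(\mathcal N+(K^{\circ})^*K^\circ\big)T_{K^\circ}\,dt,\qquad r^2=\ip{P^\circ z_0}{z_0}.
\]
As in Proposition \ref{prop:bellman}, $P^\circ\in D(\cL)$. For a process $p=(x,u)$, let $[p]^2$ be the integral in \eqref{eq:coer}. Write $p=p'+p^\circ$, where $p^\circ$ is generated by $K^\circ$ from $z_0$.

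The process $p'=(x',u')$ starts from the zero state. Extended by zero to $t<0$, its Fourier transform satisfies $\Delta(\ii\omega)\hat x'=B\hat u'$. Plancherel's theorem and (A1) give $J_i(p')\ge\varepsilon[p']^2$. Its state $z'$ satisfies $\int_0^\infty\|z'\|^2dt=(1+h)\int_0^\infty|x'|^2dt$.

Since $\cQ_i=\mathcal N\cQ_i\mathcal N$, there is a constant $C$, independent of $p$, such that $|J_i(p^\circ)|\le Cr^2$, $[p^\circ]^2\le Cr^2$, and the mixed term in $J_i(p'+p^\circ)$ has absolute value at most $C[p']r$. Hence
\[
J_i(p)\ge\frac\varepsilon2[p']^2-\Big(C+\frac{C^2}{2\varepsilon}\Big)r^2\ge\frac\varepsilon4[p]^2-cr^2,\qquad c=C+\frac{C^2}{2\varepsilon}+\frac{\varepsilon C}{2}.
\]
Take $\delta=\min(1,\varepsilon/4)$ and $P_*=cP^\circ$.
\end{proof}

Assumption (A3) is used in the following form: there is $\nu\in(0,1]$ such that
\begin{equation}\label{eq:nu}
\sum_j\|R_j^{1/2}YB_j\|_2^2\ge\nu\|YB\|_2^2\qquad\text{for all }Y\in\R^{m\times n}.
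\end{equation}
Indeed, if the left side vanishes, then the $k$-th block row of $Y$ annihilates $B_j$ whenever $R_{j,k}>0$, and so $YB=0$. Thus the left side is a positive definite quadratic form on the finite-dimensional space of matrices $YB$.

With $a$ from \eqref{eq:diss}, fix $q\ge\max\{3,\|\cQ_1\|,\dots,\|\cQ_N\|\}$ and define
\begin{equation}\label{eq:const}
\begin{gathered}
\beta=\|(I+P_*)\cB\|_2^2,\qquad d=na+\|\cL P_*\|_1+2nNq,\\
\kappa_0=\frac{2d+12\beta}{(1-\vartheta)^2},\qquad\mu=\frac{(1+h)\kappa_0}{\delta\nu},\qquad\sigma=2q^2\mu .
\end{gathered}
\end{equation}
None of these numbers involves an equilibrium. For state costs $x^TQ_ix$ with $Q_i\ge\delta I$, one can take $P_*=0$.

\begin{proposition}\label{prop:impulse}
Under \eqref{eq:norm}, \eqref{eq:coer} and \eqref{eq:nu}, every linear feedback Nash equilibrium $K$ satisfies
\begin{equation}\label{eq:impulse}
\int_0^\infty\big(\|T_K(t)\cB\|_2^2+\|KT_K(t)\cB\|_2^2\big)dt\le\mu .
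\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:coer}, $S_i=P_i+P_*\ge0$. Put $X_*=I+P_*$ and $X_i=X_*+P_i$, and take $Z_i$ from Lemma \ref{lem:operator}. Recalling that $K_j=\cB_j^*P_j$, define
\[
\kappa=\tr(K\cB)=\sum_j\tr(\cB_j^*P_j\cB_j),\qquad\zeta=\sum_j\tr(K_jX_j^{-1}K_j^*),\qquad y=\kappa+\beta .
\]
Since $P_jX_j^{-1}P_j=P_j-X_*+X_*X_j^{-1}X_*\le P_j+X_*^2$, we have $0\le\zeta\le y$.

The adjoint of the first relation in \eqref{eq:mult} gives $\sum_iZ_iP_i=I-ZX_*$. Insert \eqref{eq:lyap} into \eqref{eq:trace}, and use $0\le Z_i\le Z\le I$ and $\|\cQ_i\|_1\le2nq$. The result is
\begin{equation}\label{eq:key}
2\kappa\le d+2\tr(KZX_*\cB)+\sum_{i,j}\tr(R_{i,j}K_jZ_iK_j^*).
\end{equation}
A convex combination of the last two inequalities in \eqref{eq:mult} is
\[
Z_j+\vartheta\rho_N(Z-Z_j)\le(1+\vartheta)X_j^{-1}.
\]
By \eqref{eq:norm}, the last sum in \eqref{eq:key} is therefore at most $(1+\vartheta)\zeta$. Also $Z\le2X_j^{-1}$ for all $j$, so
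\[
\tr(KZX_*\cB)\le\|KZ^{1/2}\|_2\,\|Z^{1/2}X_*\cB\|_2\le\sqrt{2\zeta\beta}.
\]
Thus \eqref{eq:key} yields
\[
(1-\vartheta)y\le d+2\beta+2\sqrt{2\beta y}\le d+2\beta+\frac{1-\vartheta}2\,y+\frac{4\beta}{1-\vartheta},
\]
and hence $y\le\kappa_0$.

Now apply \eqref{eq:coer} for player $j$ to the closed-loop processes that start at the columns of $\cB_j$, and add:
\[
\delta\int_0^\infty\Big(\|ET_K\cB\|_2^2+\sum_j\|R_j^{1/2}KT_KE^*B_j\|_2^2\Big)dt\le\kappa+\tr(\cB^*P_*\cB)\le y\le\kappa_0 .
\]
These processes have zero initial history, so $\int_0^\infty\|T_K\cB\|_2^2dt=(1+h)\int_0^\infty\|ET_K\cB\|_2^2dt$. Inequality \eqref{eq:nu} with $Y=KT_K(t)E^*$ completes the proof.
\end{proof}

Estimate \eqref{eq:impulse} concerns only the initial states in the finite-dimensional range of $\cB$. Controllability extends it to all of $H$.

\begin{proposition}\label{prop:apriori}
Assume \eqref{eq:norm}, \eqref{eq:coer} and \eqref{eq:nu}, and let \eqref{eq:rank} hold for $\re s\ge-\sigma$. Then all linear feedback Nash equilibria lie in one set $\cS_b$, where $b$ depends only on the plant, $q$ and $\mu$.
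\end{proposition}

\begin{proof}
Put $|f|_\sigma=\sup_{t\ge0}e^{\sigma t}\|f(t)\|$. By Theorem \ref{thm:classical}(a), from every $z_0$ there is a continuous process $(z,u)$ with $|z|_\sigma+|u|_\sigma\le C\|z_0\|$, where $C$ depends only on the plant and $\sigma$. Let $K$ be an equilibrium, and put $v=Kz$ and $w=u+v$. Then $|v|_\sigma<\infty$ and
\begin{equation}\label{eq:voc}
z(t+s)=T_K(s)z(t)+\int_0^sT_K(s-r)\cB w(t+r)dr .
\end{equation}
Apply $T_K(s)^*M_i$ and integrate over $s\ge0$. By Fubini's theorem,
\[
P_iz(t)=\int_0^\infty T_K(s)^*\big[M_iz(t+s)-P_i\cB w(t+s)\big]ds .
\]
Apply $\cB_i^*$ and use $K_i=\cB_i^*P_i$. Stacking over $i$ gives
\begin{equation}\label{eq:volterra}
v(t)=\int_0^\infty\big[k_1(s)z(t+s)+k_2(s)v(t+s)-k_3(s)w(t+s)\big]ds ,
\end{equation}
where the $i$-th block rows of $k_1$, $k_2$ and $k_3$ are
\[
(T_K(s)\cB_i)^*\cQ_i,\qquad(KT_K(s)\cB_i)^*R_i,\qquad\int_0^\infty(T_K(r+s)\cB_i)^*(\cQ_i+K^*R_iK)T_K(r)\cB\,dr .
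\]
Let $\mu_i$ be the integral in \eqref{eq:impulse} with $\cB_i$ in place of $\cB$, so that $\sum_i\mu_i\le\mu$. Since $\|\cQ_i\|\le q$ and $\|R_i\|\le q$, the kernels $k_1$ and $k_2$ have $L^2$ norms at most $q\sqrt\mu$. By the Cauchy--Schwarz inequality, the $i$-th block row of $k_3(s)$ has norm at most $q\sqrt{\mu_i\mu}$, so $\|k_3(s)\|\le q\mu$. With $\sigma=2q^2\mu$ it follows that
\[
\int_0^\infty\|k_l(s)\|e^{-\sigma s}ds\le\frac12\quad(l=1,2),\qquad\int_0^\infty\|k_3(s)\|e^{-\sigma s}ds\le\frac14 .
\]
Then \eqref{eq:volterra} gives $|v|_\sigma\le\frac12|z|_\sigma+\frac12|v|_\sigma+\frac14(|u|_\sigma+|v|_\sigma)$, that is,
\[
|v|_\sigma\le2|z|_\sigma+|u|_\sigma\le2C\|z_0\| .
\]
At $t=0$ this says that $\|K\|\le2C$. Finally, \eqref{eq:voc} at $t=0$, Young's convolution inequality and \eqref{eq:impulse} give
\[
\|T_K(\cdot)z_0\|_{L^2}\le\|z\|_{L^2}+\sqrt\mu\,\|w\|_{L^1}\le\Big(\frac1{\sqrt{2\sigma}}+\frac{3\sqrt\mu}{\sigma}\Big)C\|z_0\| ,
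\]
which bounds $\ell(K)$.
\end{proof}

Step 3 gives the main result.

\begin{theorem}\label{thm:main}
Let $N\ge2$ and $h>0$, and assume (A1)--(A3). If the plant \eqref{eq:sys} is spectrally controllable, then the Riccati equations \eqref{eq:R1}--\eqref{eq:R4} have a stabilizing solution. The strategies
\[
u_i=-R_{i,i}^{-1}B_i^T\Big(\Pi_{i,0}x(t)+\int_{-h}^0\Pi_{i,1}(\theta)x(t+\theta)d\theta\Big)
\]
make the closed loop exponentially stable and form a Nash equilibrium with costs \eqref{eq:V}. If \eqref{eq:simple} holds, then $\Pi_{i,0}>0$.

The same conclusions hold if \eqref{eq:rank} is assumed only for $\re s\ge0$, so that the number $\sigma$ in \eqref{eq:const} is defined, and for $-\sigma\le\re s<0$.
\end{theorem}

\begin{proof}
It suffices to work under the weaker rank assumption. By Theorem \ref{thm:classical}(a), $\cS\ne\emptyset$, so \eqref{eq:norm}, \eqref{eq:coer} and \eqref{eq:nu} hold. For $\tau\in[0,1]$ consider the game with weights
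\[
\cQ_i^\tau=\tau\cQ_i+(1-\tau)E^*E,\qquad R_i^\tau=\tau R_i+(1-\tau)I .
\]
It again has the form \eqref{eq:cost} with $\Phi_{i,2}=0$, and $\|\cQ_i^\tau\|\le q$. Conditions \eqref{eq:norm}, \eqref{eq:coer} and \eqref{eq:nu} are affine in the weights. They hold at $\tau=0$ with the same $\vartheta,\delta,P_*,\nu$, because $\vartheta\rho_N\ge1$, $\delta\le1$, $P_*\ge0$ and $\nu\le1$. Hence they hold for all $\tau$. By Proposition \ref{prop:apriori}, the equilibria of all these games lie in one set $\cS_b$.

Let $P_i^\tau(K)$ be the cost operators of the game with parameter $\tau$, and define
\[
\Psi(\tau,K)_i=\cB_i^*P_i^\tau(K),\qquad\Omega=\{K\in\cS:\|K\|<b+1,\ \ell(K)<b+1\}.
\]
By Lemma \ref{lem:datko}, $\Omega$ is bounded and open, $\overline\Omega\subset\cS_{b+1}\subset\cS$, and $\Psi$ is continuous on $[0,1]\times\overline\Omega$. The adjoint of $\Psi(\tau,K)_i$ is $P_i^\tau(K)E^*B_i$. By Proposition \ref{prop:bellman}, its columns stay in a bounded subset of $D(\cA^*)$, so $\Psi$ has relatively compact image. By Proposition \ref{prop:equiv}, the fixed points of $\Psi(\tau,\cdot)$ are the equilibria. They lie in $\cS_b\subset\Omega$, so none is on the boundary of $\Omega$.

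At $\tau=0$ all players have the cost operator $P(K)$ of Theorem \ref{thm:classical}(b). Thus $\Psi(0,K)=\cB^*P(K)$, and $K^0$ is a fixed point. The computation \eqref{eq:square}, with all controls treated as one, gives for $K\in\cS$
\begin{equation}\label{eq:team}
P(K)-P(K^0)=\int_0^\infty T_K^*(K-K^0)^*(K-K^0)T_K\,dt\ge0 .
\end{equation}
If $K$ is also a fixed point, the roles of $K$ and $K^0$ can be exchanged. The integral then vanishes, and $K=K^0$. Moreover, \eqref{eq:team} gives $\|\Psi(0,K)-K^0\|\le\|B\|(b+1)\|K-K^0\|^2$ on $\Omega$.

Theorem \ref{thm:LS} now provides a fixed point at $\tau=1$. By Proposition \ref{prop:equiv}, it is an equilibrium and comes from a stabilizing solution of \eqref{eq:R1}--\eqref{eq:R4}.

Finally, $e^T\Pi_{i,0}e$ is the cost from the state $E^*e$. Extending this trajectory by zero to $t<0$, the cost is at least $\frac1{2\pi}\int_{\R}\hat x^*\hat\Phi_i\hat x\,d\omega$. Under \eqref{eq:simple} this is positive for $e\ne0$.
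\end{proof}

For two players, the setting of \cite{source}, assumption (A2) becomes one scalar inequality.

\begin{corollary}\label{cor:two}
Let $N=2$, let the plant be spectrally controllable, and assume \eqref{eq:simple}. Suppose that $R_{1,2}$ and $R_{2,1}$ are both positive definite, or that $\im B_1=\im B_2$. If
\begin{equation}\label{eq:nine}
\lambda_{\max}(R_{2,2}^{-1}R_{1,2})\;\lambda_{\max}(R_{1,1}^{-1}R_{2,1})<9,
\end{equation}
then the conclusions of Theorem \ref{thm:main} hold.
\end{corollary}

\begin{proof}
Remark \ref{rem:ass} gives (A1) and (A3). Let $r_1,r_2$ be the two factors in \eqref{eq:nine}. Since $\rho_2=3$, (A2) asks for $\alpha_1r_1<3\alpha_2$ and $\alpha_2r_2<3\alpha_1$. Such $\alpha_1,\alpha_2$ exist exactly when $r_1r_2<9$.
\end{proof}

The next theorem shows that $\rho_N$ in (A2) and $9$ in \eqref{eq:nine} cannot be increased, and that both inequalities must be strict.

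\begin{theorem}\label{thm:sharp}
Let the plant be spectrally controllable, with $B_1=\dots=B_N$, and let $\det\Delta$ have a zero with $\re s\ge0$. Let
\[
g_i=x^TQ_ix+|u_i|^2+\rho\sum_{j\ne i}|u_j|^2,\qquad Q_i>0,\quad\rho\ge0 .
\]
Then a linear feedback Nash equilibrium exists if and only if $\rho<2+1/(N-1)$.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem \ref{thm:main} and Remark \ref{rem:ass}. Suppose that $\rho\ge\rho_N$ and that $K$ is an equilibrium. Put $P=\sum_iP_i\ge0$ and $\bar K=\sum_iK_i=\cB_1^*P$. Adding the equations \eqref{eq:lyap} gives
\[
\cL P=2\bar K^*\bar K-\big(1+(N-1)\rho\big)\sum_jK_j^*K_j-\sum_iE^*Q_iE\le-\sum_iE^*Q_iE ,
\]
because $\bar K^*\bar K\le N\sum_jK_j^*K_j$ and $1+(N-1)\rho\ge2N$. Hence every solution of the uncontrolled plant satisfies $\sum_i\int_0^\infty x^TQ_ix\,dt\le\ip{Pz_0}{z_0}$. But a zero of $\det\Delta$ with $\re s\ge0$ gives a solution that is not square integrable, which is a contradiction.
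\end{proof}

\begin{remark}
Theorem \ref{thm:main} says nothing when (A3) fails, for instance when the cross weights vanish and the input ranges differ. The value of $\sigma$ has not been optimized.
\end{remark}

\section{Application to temperature control}\label{sec:appl}

For a scalar plant with all $B_j\ne0$, condition \eqref{eq:rank} holds for all $s$, and so does (A3). Existence then follows from \eqref{eq:simple} and (A2), which involve only the weights.

The dehydrator prototype identified in \cite{source} is of this type, with
\[
A_0\approx-0.7303,\quad A_1\approx0.7125,\quad B_1\approx0.0229,\quad B_2\approx0.0286,\quad h=2 .
\]
The control weights used there are $R_{1,1}=2$, $R_{1,2}=0.2$, $R_{2,1}=0.1$ and $R_{2,2}=1$, so the product in \eqref{eq:nine} is $0.01$. By Corollary \ref{cor:two}, the two heaters have an exponentially stabilizing Nash equilibrium for every choice of state weights that satisfies \eqref{eq:simple}. This includes all costs $Q_ix^2$ with $Q_i>0$, whose Riccati equations are left unsolved in the Appendix of \cite{source}. Existence persists for any other values of $A_0$, $A_1$, $h$ and nonzero $B_1$, $B_2$.

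For comparison, take $A_0=0$, $A_1=5$, $h=\ln(4/3)$, $B_i=R_{i,i}=1$ and $R_{1,2}=R_{2,1}=0$. With both free parameters equal to one, the formulas of \cite[Theorem 5]{source} give $\Pi_{i,0}=1$ and $\Pi_{i,1}(\theta)=5e^{-(\theta+h)}$. The closed-loop characteristic function is
\[
s-5e^{-sh}+2+10\int_{-h}^0e^{-(\theta+h)}e^{s\theta}d\theta .
\]
It equals $-1/2$ at $s=0$ and tends to $+\infty$ along the positive real axis, so these strategies are not stabilizing. On the same plant, Corollary \ref{cor:two} gives a stabilizing equilibrium for all state weights satisfying \eqref{eq:simple}.

\section*{Appendix: Kernels of the Bellman functionals}

This appendix completes the proof of Proposition \ref{prop:equiv}. Consider a functional \eqref{eq:V} with the stated symmetries, with $\Pi_{i,1}\in H^1$, and with $\Pi_{i,2}$ and $\partial\Pi_{i,2}$ continuous. Take a closed-loop solution that starts in $D(\cA)$, and write $x=x(t)$ and $x_\theta=x(t+\theta)$. Leibniz's rule gives
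\begin{align*}
\dot V_i={}&2\Big(\Pi_{i,0}x+\int\Pi_{i,1}x_\theta\,d\theta\Big)^T\Big(\tilde A_0x+A_1x_{-h}+\int Gx_\theta\,d\theta\Big)\\
&+2x^T\Big(\Pi_{i,1}(0)x-\Pi_{i,1}(-h)x_{-h}-\int\Pi_{i,1}'x_\theta\,d\theta\Big)\\
&+2\int\big(x^T\Pi_{i,2}(0,\theta)-x_{-h}^T\Pi_{i,2}(-h,\theta)\big)x_\theta\,d\theta-\iint x_\xi^T\,\partial\Pi_{i,2}\,x_\theta\,d\xi d\theta .
\end{align*}
If \eqref{eq:R3} and \eqref{eq:R4} hold, this reduces to
\begin{equation}\label{eq:resid}
\dot V_i+g_i=x^Te_0x+2x^T\int e_1(\theta)x_\theta\,d\theta ,
\end{equation}
where $e_0$ and $e_1$ are the right sides minus the left sides of \eqref{eq:R1} and \eqref{eq:R2}.

\medskip
\noindent\emph{(c) implies (b).} Here $e_0=0$ and $e_1=0$. Integrating \eqref{eq:resid} over $[0,\infty)$ shows that $V_i$ is the quadratic form of $P_i(K)$ on $D(\cA)$, hence on $H$. Then \eqref{eq:Gamma} is statement (b).

\medskip
\noindent\emph{(b) implies (c).} Define $\Pi_{i,0}$ and $\Pi_{i,1}$ by $P_iE^*e=(\Pi_{i,0}e,\Pi_{i,1}^T(\cdot)e)$. Then $\Pi_{i,0}$ is symmetric, and (b) is \eqref{eq:Gamma}. By Proposition \ref{prop:bellman}, $\Pi_{i,1}\in H^1$ and $\Pi_{i,1}(-h)=\Pi_{i,0}A_1$. In particular, the right side $\Lambda_i(\xi,\theta)$ of \eqref{eq:R3} is continuous. Define
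\[
\Pi_{i,2}(\xi,\theta)=A_1^T\Pi_{i,1}(\theta-\xi-h)+\int_0^{\xi+h}\Lambda_i(\xi-s,\theta-s)ds\qquad\text{for }\xi\le\theta,
\]
and $\Pi_{i,2}(\xi,\theta)=\Pi_{i,2}^T(\theta,\xi)$ for $\xi\ge\theta$. The two definitions agree on the diagonal, because $A_1^T\Pi_{i,0}A_1$ and $\Lambda_i(\xi,\xi)$ are symmetric. Thus $\Pi_{i,2}$ is continuous, and \eqref{eq:R3} and \eqref{eq:R4} hold.

By construction, $V_i(\varphi)-\ip{P_iz}{z}=\ip{D\varphi}{\varphi}_{L^2}$ for $z=(\varphi(0),\varphi)$, where $D$ is a bounded self-adjoint operator on $L^2$. Along the closed loop, $\ip{P_iz}{z}$ has derivative $-g_i$. Hence \eqref{eq:resid} at $t=0$ gives
\begin{equation}\label{eq:D}
2\ip{D\varphi}{\varphi'}_{L^2}=\varphi^T(0)e_0\varphi(0)+2\varphi^T(0)\int e_1(\theta)\varphi(\theta)d\theta\qquad\text{for all }\varphi\in H^1 .
\end{equation}
Let $\varphi\in H^1$ with $\varphi(0)=0$, extend it by zero to the right, and put $\varphi_t(\theta)=\varphi(t+\theta)$. By \eqref{eq:D}, $\ip{D\varphi_t}{\varphi_t}_{L^2}$ is constant in $t$, and it vanishes at $t=h$. Such functions $\varphi$ are dense in $L^2$, so $D=0$.

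The right side of \eqref{eq:D} is then a bounded quadratic form on $H$ that vanishes on the dense subspace $D(\cA)$. Since $e_0$ is symmetric, $e_0=0$ and $e_1=0$ almost everywhere. This proves \eqref{eq:R1} and \eqref{eq:R2}. The right side of \eqref{eq:R2} is continuous, so $\Pi_{i,1}$ is $C^1$. Finally, $D=0$ says that $V_i$ is the equilibrium cost. \qed

\end{document}
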